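# Decaying into Subnetworks: Exact Sparsity of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparsity bias of neural networks, that is, their tendency to converge to functions computed by smaller architectures. We prove that weight decay makes this bias exact and unavoidable at large width. Consider a GELU layer with biases, evaluated on $N$ feature vectors inside an arbitrary smooth feedforward model. At every local minimum of the regularized loss, the layer has at most $2^{O(N^2)}$ distinct active neurons. The bound is independent of the width, the depth, the loss, the data and the strength of the decay. Consequently, from almost every initialization, gradient flow takes a sufficiently wide MLP, multi-channel CNN or transformer to a subnetwork of bounded size. For sigmoidal activations, and for generic polynomials of large degree, a width-independent bound holds at all critical points. For GELU this stronger statement is false. We also show that the bound must grow exponentially with $N$. Our proofs combine differential algebra with second-order optimality.

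## 1 Introduction

Trained neural networks often use far fewer neurons than they contain (Frankle & Carbin, 2019). Shahverdi, Marchetti & Kohn (2025) proposed a geometric explanation of this *sparsity bias*. They showed that subnetworks of polynomial Multi-Layer Perceptrons (MLPs) give singular points of the *neuromanifold*, the space of functions computed by the architecture. They also showed that subnetworks are *critically exposed*: they contain critical points of the loss for an open set of targets.

Exposedness means that training can stop at a subnetwork. It leaves open whether training does so. The critical points might be saddles, and there might be many others that are not subnetworks. Shahverdi et al. (2025) list the type of these critical points and the passage to non-polynomial activations as open problems. Ribot et al. (2026) have since shown that, in a wide range of cases, subnetworks contain no local minimizer of the distance to a generic target. The geometry of the neuromanifold alone therefore does not produce the bias.

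In this work, we show that any positive amount of weight decay does produce it. We count the distinct active neurons of a layer. Equal neurons can be merged and inactive ones deleted, without changing the output on any input. Thus a bound on this count places the trained function exactly on a smaller neuromanifold.

Let $N$ be the number of feature vectors on which the layer is evaluated in the training loss. For an MLP, this is the size of the dataset. Our results are the following.

**Collapse:** At every critical point with positive semidefinite Hessian, a GELU layer with biases has at most $2^{O(N^2)}$ distinct active neurons (Theorem 4.3). The rest of the model is arbitrary, and nothing is assumed to be generic. For tanh and the logistic sigmoid, this holds at every critical point (Theorem 4.4). A similar statement holds for generic polynomials of degree at least $N(2N^2+3)$, and for generic small perturbations of any tame $C^1$ activation (Theorem 4.5). Hence gradient flow almost surely converges to a subnetwork whose size does not depend on the initial width (Corollary 4.6).

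**Sharpness:** For an open set of datasets, there are strict local minima with $2^{N/6}$ distinct neurons (Proposition 4.7). For GELU, neither the biases nor the condition on the Hessian can be dropped. For polynomials, the degree must grow with $N$ (Appendix C).

At a critical point, all the neurons of a layer are critical points of one potential, which effectively has at most $2N+1$ variables. The difficulty is that this potential can be constant along curves of critical points, over which any number of neurons could spread. For GELU such curves exist. We show that they cannot consist of points with positive semidefinite Hessian.

## 2 Related Work

**Algebraic geometry of deep learning.** Following Shahverdi et al. (2025), subnetworks have been identified with the critical points of the parametrization of monomial MLPs of large degree (Kohn et al., 2026a). They have also been related to non-identifiability for generic polynomial activations (Kohn et al., 2026b). Ribot et al. (2026) study local minimizers in function space, and conclude that a preference for subnetworks must usually have another source. We exhibit such a source, and our conclusions concern all local minima and all datasets.

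**Sparsity from weight decay.** Most rigorous results rely on homogeneous activations. For shallow ReLU networks, neurons concentrate on finitely many directions under small initialization (Maennel et al., 2018) or regularization (de Dios & Bruna, 2020). For deep homogeneous networks, minima can be attained with $O(N^2)$ neurons per layer (Jacot et al., 2022; see also Ongie & Parhi, 2026). These width reductions move mass between neurons by rescaling them, which is not possible for GELU or tanh. For general activations, symmetric configurations are favored by sufficiently strong weight decay (Ziyin, 2024) or gradient noise (Chen et al., 2023).

The description of neurons as particles in a common potential comes from mean-field theory (Chizat & Bach, 2018). The closest work that we know is arXiv:2612.09583, on data reconstruction. It uses this description for shallow networks with weight decay, and bounds the number of occupied non-degenerate critical points of the potential. We make no non-degeneracy assumption. This matters in hidden layers, whose inputs are chosen by training and cannot be taken to be generic. Bottman et al. (2023) conjecture that weight decay makes the loss of a nonlinear network a Morse function. Our theorem on GELU applies even when the loss is not Morse.

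**Functional transcendence.** The theorem of Ax (1971) was recently used to show that Gaussian mixtures have finitely many modes (Wang, 2026; Améndola & Rodriguez, 2026; Okuno, 2026). Our treatment of sigmoidal activations is in the same spirit. For GELU we need an independence statement for the Gaussian integral. It is of the kind studied by Blázquez-Sanz et al. (2021), and we prove it directly with their Lie-algebraic version of Ax's method. Transcendence alone does not exclude critical curves for GELU. The new step is to combine it with positivity of the Hessian.

## 3 Background

In this section, we collect the finiteness results that we use and fix the setting.

### 3.1 Tame Geometry

An *arc* is a map defined on an open interval. A set is *semi-analytic* if it is locally defined by finitely many real analytic equations and inequalities. By the curve selection lemma (Łojasiewicz, 1965), every neighborhood of a non-isolated point of such a set contains a non-constant analytic arc lying in the set.

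A *Pfaffian chain* of length $\ell$ and degree $\alpha$ is a sequence of analytic functions $g_1,\dots,g_\ell$ on $\mathbb R^n$ such that every partial derivative of $g_k$ is a polynomial of degree at most $\alpha$ in the coordinates and in $g_1,\dots,g_k$.

**Theorem 3.1** (Khovanskii, 1991; Gabrielov & Vorobjov, 2004, Corollary 3.3). *The common zero set of finitely many polynomials of degree at most $\beta$ in the coordinates and in $g_1,\dots,g_\ell$ has at most*
$$2^{\ell(\ell-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{n-1}\big((2n-1)(\alpha+\beta)-2n+2\big)^{\ell}$$
*connected components.*

If $\alpha,\beta=O(1)$, $\ell=O(N)$ and $n=O(N^2)$, this bound is $2^{O(N^2)}$. For ordinary polynomials of degree at most $\beta$, the number of components is at most $\beta(2\beta-1)^{n-1}$ (Milnor, 1964).

We call a set or a function *tame* if it is definable in the o-minimal structure generated by Pfaffian chains (Wilkie, 1999). Polynomials, tanh, GELU, SiLU, softplus and ELU are tame. In Appendix B we use the basic theorems on o-minimal structures: monotonicity, definable choice, $C^1$ cell decomposition and uniform finiteness (van den Dries, 1998).

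### 3.2 Layers and Subnetworks

Fix an activation $\sigma\colon\mathbb R\to\mathbb R$. Our main example is GELU, $\sigma(z)=z\Phi(z)$. Here $\Phi$ is the standard Gaussian distribution function, and we write $\phi=\Phi'$ for its density.

**Definition 1.** A *layer* of width $m$ is a map $\mathbb R^p\to\mathbb R^q$ of the form
$$x\mapsto\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j).\tag{1}$$
Its *neurons* are the triples $\nu_j=(a_j,w_j,b_j)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$. In a layer *without biases*, every $b_j$ is fixed to $0$ and is not a parameter.

**Definition 2.** A neuron is *active* if $a_j\neq0$. The *effective width* of a layer is the number of its distinct active neurons.

A layer of effective width $k$ computes, on all of $\mathbb R^p$, the same map as a layer of width $k$. Indeed, we can delete the inactive neurons and add up the outgoing weights of equal ones.

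Consider an MLP with architecture $\mathbf d=(d_0,\dots,d_L)$ and weight matrices $W_1,\dots,W_L$. Its $l$-th hidden layer has the form (1), where $w_j$ is the $j$-th row of $W_l$ and $a_j$ is the $j$-th column of $W_{l+1}$. We write $\mathcal M_{\mathbf d,\sigma}$ for its neuromanifold. If every hidden layer has effective width at most $B$, then merging layer by layer shows that the function lies in $\mathcal M_{(d_0,B,\dots,B,d_L),\sigma}$.

### 3.3 Optimization

Consider a model containing the layer (1), trained with an objective $F$. We assume that, once all the other parameters are fixed, $F$ takes the form
$$F=\mathcal L(Y_1,\dots,Y_N)+\frac\lambda2\sum_{j=1}^m\big(\|a_j\|^2+\|w_j\|^2+\kappa b_j^2\big),\qquad Y_i=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x_i\rangle+b_j).\tag{2}$$
Here $x_1,\dots,x_N\in\mathbb R^p$ are the features entering the layer, and $\mathcal L$ is any $C^2$ function. The latter accounts for the later layers, the labels and the loss. We assume $\lambda>0$ and $\kappa\ge0$, so the biases may be exempt from decay.

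The form (2) covers the following cases.

- A hidden layer of an MLP or of a residual block. Then $N$ is the number of samples.
- A hidden layer of a multi-channel Convolutional Neural Network (CNN). A neuron is a channel, $w_j$ is its filter, and $a_j$ collects its outgoing filters. The $x_i$ are all the patches of all the samples.
- The feedforward block of a transformer. Then $N$ is the total number of tokens.

**Definition 3.** A critical point of a $C^2$ function is *stable* if the Hessian there is positive semidefinite.

Every local minimum is stable. A critical point remains critical when some parameters are fixed, and a stable one remains stable. We may therefore work with (2) throughout.

## 4 Results

We first reduce the problem to a single neuron. We then treat GELU and the other activations, and finally turn to the training dynamics and to lower bounds.

### 4.1 The Potential of a Layer

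Given $x_1,\dots,x_N\in\mathbb R^p$ and $\delta_1,\dots,\delta_N\in\mathbb R^q$, define the *potential* of a neuron $\nu=(a,w,b)$ by
$$U(\nu)=\frac12\big(\|a\|^2+\|w\|^2+\kappa b^2\big)-\sum_{i=1}^N\varepsilon_i\,\sigma(z_i),\qquad \varepsilon_i=\langle a,\delta_i\rangle,\quad z_i=\langle w,x_i\rangle+b.\tag{3}$$
Its critical points are the solutions of
$$a=\sum_i\sigma(z_i)\,\delta_i,\qquad w=\sum_i\varepsilon_i\,\sigma'(z_i)\,x_i,\qquad \kappa b=\sum_i\varepsilon_i\,\sigma'(z_i).\tag{4}$$
Without biases, the last equation is omitted.

Let $A$ and $X$ be the spans of the $\delta_i$ and of the $x_i$. The components of $a$ and $w$ orthogonal to $A$ and $X$ enter $U$ only through half their squared norms. They vanish at critical points and do not affect stability. When counting critical points of $U$, or stable ones, we may thus assume that $p=q=N$.

**Lemma 4.1.** *At a critical point of $F$, put $\delta_i=-\lambda^{-1}\nabla_{Y_i}\mathcal L$. Then every neuron is a critical point of $U$. If $\sigma$ is $C^2$ and the critical point of $F$ is stable, then all but at most $N^2$ neurons are stable critical points of $U$.*

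*Proof.* The chain rule gives $\nabla_{\nu_j}F=\lambda\nabla U(\nu_j)$, which proves the first claim. Let $v=(v_1,\dots,v_m)$ be a variation of the neurons, and let $\dot Y$ be the induced first-order variation of $(Y_1,\dots,Y_N)$. Then
$$\nabla^2F(v,v)=\nabla^2\mathcal L(\dot Y,\dot Y)+\lambda\sum_j\nabla^2U(\nu_j)(v_j,v_j).\tag{5}$$
Suppose that more than $N^2$ neurons are unstable. For each of them, choose a direction of negative curvature of $U$. We can take its $a$-component in $A$. Since also $a_j\in A$, this direction induces a variation $\dot Y$ in $A^N$, a space of dimension at most $N^2$. Some non-trivial linear combination of the chosen directions therefore has $\dot Y=0$. It makes (5) negative, a contradiction. ∎

It remains to exclude arcs $t\mapsto\nu(t)$ of critical points of $U$. Along an arc, we regard $z_i$ and $\varepsilon_i$ as functions of $t$. For any two times $t$ and $t_0$, equation (4) gives
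$$\langle w(t),\dot w(t_0)\rangle+\kappa\, b(t)\,\dot b(t_0)=\sum_i\varepsilon_i(t)\,\sigma'(z_i(t))\,\dot z_i(t_0).\tag{6}$$

**Lemma 4.2.** *Let $\nu$ be a $C^1$ arc of critical points of $U$. Suppose that every non-constant function $\zeta$ among $z_1,\dots,z_N$ satisfies*
$$\sum_{i\,:\,z_i=\zeta}\varepsilon_i\equiv0.\tag{7}$$
*Then either $\nu$ is constant or $a\equiv0$.*

*Proof.* Put $\delta_\zeta=\sum_{z_i=\zeta}\delta_i$. By (4), $a=a_0+\sum_\zeta\sigma(\zeta)\delta_\zeta$, where the constant vector $a_0$ collects the terms with constant $z_i$. By (7), $a$ is orthogonal to every $\delta_\zeta$. Hence $a$ is the projection of $a_0$ onto the orthogonal complement of the $\delta_\zeta$, and is constant.

Grouping equal functions $z_i$ shows that the right-hand side of (6) vanishes. Differentiating in $t$ at $t=t_0$ gives $\|\dot w(t_0)\|^2+\kappa\,\dot b(t_0)^2=0$, so $w$ is constant. If $b$ is not constant, then no $z_i$ is constant. In that case $a_0=0$, and so $a=0$. ∎

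### 4.2 Collapse of GELU Layers

The following is our main result.

**Theorem 4.3.** *There is an absolute constant $C$ such that, at every stable critical point of $F$, a GELU layer with biases has effective width at most $2^{CN^2}$.*

The idea is as follows. GELU solves the linear differential equation $z^2\sigma''=(2-z^2)(z\sigma'-\sigma)$, and so does the function $z$. An algebraic identity that holds along an arc turns out to survive, to first order, when a multiple of $z$ is added to $\sigma$. This can be done for one group of preactivations at a time. It forces a certain quadratic polynomial to vanish along the arc, and stability then forces its gradient to vanish too.

To make this precise, let $\mathbb K$ be the field of fractions of the real analytic functions on an open interval. A *derivation* is an $\mathbb R$-linear map $D\colon\mathbb K\to\mathbb K$ satisfying the Leibniz rule. It annihilates constants and obeys the chain rule for rational functions. It need not obey the chain rule for transcendental ones. We prove the following in Appendix A, as Proposition A.3.

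> Let $\zeta_1,\dots,\zeta_n$ be non-constant analytic functions with $\zeta_k\ne\pm\zeta_l$ for $k\neq l$. For each $k$ there is a derivation $D$ such that, for all $l$,
> $$D(\phi(\zeta_l))=\phi'(\zeta_l)\,D\zeta_l,\qquad D(\Phi(\zeta_l))=\phi(\zeta_l)\,D\zeta_l+\mathbf 1_{l=k}.\tag{8}$$

*Proof of Theorem 4.3.* Let $S$ be the set of stable critical points of the potential from Lemma 4.1, and let $\nu$ be an analytic arc in $S$. We show that $\nu$ satisfies (7).

Choose representatives $\zeta_1,\dots,\zeta_n$, up to sign, of the non-constant functions among the $z_i$. Fix $k$, and take $D$ as in (8). Put $s_i=1$ if $z_i=\zeta_k$, put $s_i=-1$ if $z_i=-\zeta_k$, and put $s_i=0$ otherwise. Since $\phi$ is even and $\Phi(-z)=1-\Phi(z)$, for every $i$ we have
$$D(\phi(z_i))=\phi'(z_i)\,Dz_i,\qquad D(\Phi(z_i))=\phi(z_i)\,Dz_i+s_i.$$
From $\sigma=z\Phi$ and $\sigma'=\Phi+z\phi$, we deduce
$$D(\sigma(z_i))=\sigma'(z_i)\,Dz_i+s_iz_i,\qquad D(\sigma'(z_i))=\sigma''(z_i)\,Dz_i+s_i.\tag{9}$$

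Consider the quadratic polynomial
$$P(a,w,b)=\sum_i s_i\,\langle a,\delta_i\rangle\,\big(\langle w,x_i\rangle+b\big),$$
and write $H=\nabla^2U(\nu)$. Both $U(\nu)$ and $\nabla U(\nu)$ are polynomials with real coefficients in $\nu$, $\sigma(z_i)$ and $\sigma'(z_i)$. By (9),
$$D(U(\nu))=\langle\nabla U(\nu),D\nu\rangle-P(\nu),\qquad D(\nabla U(\nu))=H\,D\nu-\nabla P(\nu).$$
Along the arc, $\nabla U(\nu)$ vanishes and $U(\nu)$ is constant. Therefore
$$P(\nu)=0,\qquad H\,D\nu=\nabla P(\nu).\tag{10}$$

Now apply $D$ to the first identity in (10). Since $P$ is a polynomial, the chain rule holds, and
$$0=\langle\nabla P(\nu),D\nu\rangle=\langle H\,D\nu,D\nu\rangle.$$
At every time outside the poles of $D\nu$, the vector $D\nu$ is real and the matrix $H$ is positive semidefinite. Hence $H\,D\nu=0$. By (10), $\nabla P(\nu)=0$.

We now read off two relations:
$$0=P(\nu)=\zeta_k\sum_{i\,:\,s_i\ne0}\varepsilon_i,\qquad\qquad 0=\frac{\partial P}{\partial b}(\nu)=\sum_i s_i\,\varepsilon_i.$$
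After dividing the first by $\zeta_k$, their sum and difference give (7) for $\zeta_k$ and for $-\zeta_k$. As $k$ was arbitrary, Lemma 4.2 shows that $\nu$ is constant or $a\equiv0$.

The set $S$ is semi-analytic, and being active is an open condition. By curve selection, every active point of $S$ is isolated in $S$. It thus suffices to bound the number of connected components of $S$.

Take $p=q=N$. Then $S$ is the projection of the set
$$\{(\nu,R)\ :\ \nabla U(\nu)=0,\ \ \nabla^2U(\nu)=R^\top R\},$$
where $R$ ranges over square matrices of size $2N+1$. The functions $\phi(z_i),\Phi(z_i)$ form a Pfaffian chain of length $2N$ and degree $2$. Since $\sigma''=(2-z^2)\phi$, the equations have degree at most $4$ in this chain and in the $O(N^2)$ coordinates. By Theorem 3.1, the set has $2^{O(N^2)}$ components, and its projection has no more. Adding the at most $N^2$ unstable neurons of Lemma 4.1 concludes the proof. ∎

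### 4.3 Sigmoidal and Generic Activations

Stability and the biases were used above to separate $\zeta_k$ from $-\zeta_k$. These are tied by the identity $\sigma(z)-\sigma(-z)=z$, which lets GELU imitate a linear activation. For the activations in this section, neither hypothesis is needed.

**Theorem 4.4.** *Let $\sigma$ be tanh or the logistic sigmoid. At every critical point of $F$, a layer with or without biases has effective width at most $2^{CN^2}$, for an absolute constant $C$.*

*Proof.* Let $\nu$ be an analytic arc of critical points of $U$, and fix a time $t_0$. By Proposition A.2, there is a derivation with $D(e^{z_i})=e^{z_i}(Dz_i+\dot z_i(t_0))$ for all $i$. Since $\sigma(z)$ is a rational function of $e^z$, we get $D(\sigma(z_i))=\sigma'(z_i)(Dz_i+\dot z_i(t_0))$. Applying $D$ to the constant $U(\nu)$ yields
$$\sum_i\varepsilon_i\,\sigma'(z_i)\,\dot z_i(t_0)=0.$$
Differentiating (6) then gives $\|\dot w\|^2+\kappa\dot b^2=0$. So $w$ is constant. If $b$ is constant too, then $\nu$ is constant by (4).

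Otherwise $\kappa=0$. Substitute the first equation of (4) into the second. The result is an analytic identity in $b$ on an interval, so it holds for all real $b$. As $b\to\infty$, $\sigma$ stays bounded and $\sigma'$ tends to zero, whence $w=0$. The third equation becomes $\sigma(b)\sigma'(b)\|\sum_i\delta_i\|^2=0$. Thus $\sum_i\delta_i=0$ and $a\equiv0$.

By curve selection, the active critical points of $U$ are isolated. In both cases $\sigma'$ is a quadratic polynomial in $\sigma$. The functions $\sigma(z_i)$ therefore form a Pfaffian chain of length $N$ and degree $2$, and the equations (4) have degree at most $3$. We conclude by Theorem 3.1 and Lemma 4.1. ∎

Next, we show that collapse is the typical behavior among activations.

**Theorem 4.5.** *Let $\sigma_0,\tau\colon\mathbb R\to\mathbb R$ be tame $C^1$ functions, with $\tau$ injective, and let $r\ge N(2N^2+3)$. There is a number $B$ with the following property. For every polynomial $\pi$ of degree at most $r$ outside a nowhere dense null set, a layer with activation $\sigma_0+\pi\circ\tau$ has effective width at most $B$ at every critical point of $F$. The layer may or may not have biases. Both $B$ and the exceptional set depend only on $N,r,\sigma_0,\tau$.*

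*In particular, this holds when the activation is a Zariski-generic polynomial of degree $r$. In that case one can take $B=(2r)^{2N+1}$.*

The proof is given in Appendix B. It obtains (7) by differentiating with respect to the coefficients of $\pi$. With $\tau=\tanh$, the theorem applies to arbitrarily small uniform perturbations of SiLU, softplus or ELU. Note that a single generic activation works for all widths and all datasets of size $N$.

### 4.4 Training Dynamics

We now deduce that training reaches subnetworks. Suppose that $F$ is real analytic in all the parameters of the model and has compact sublevel sets. This holds when the model and the loss are analytic, the loss is bounded below, and all parameters are decayed. Softmax attention, layer normalization with the usual positive offset, the squared error and the cross-entropy are all analytic.

**Corollary 4.6.** *The gradient flow of $F$ converges from every initialization. For almost every initialization, each GELU layer with biases has effective width at most $2^{CN^2}$ at the limit. For the activations of Theorems 4.4 and 4.5, the respective bounds hold for every initialization.*

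*In particular, a GELU MLP with biases, of any depth and any widths, almost surely converges to a function in $\mathcal M_{(d_0,B,\dots,B,d_L),\sigma}$, where $B=\lfloor2^{CN^2}\rfloor$.*

*Proof.* Bounded gradient trajectories of an analytic function converge to critical points (Łojasiewicz, 1984). The time-one map of the flow is a local diffeomorphism, with differential $\exp(-\nabla^2F)$ at a critical point. If the critical point is not stable, this differential has an eigenvalue larger than one. For a $C^1$ local diffeomorphism, the points whose orbits converge to such fixed points form a null set (Lee et al., 2019, Theorem 2). So the limit is almost surely stable, and the previous theorems apply. ∎

The corollary also refines the comparison between MLPs and CNNs in Shahverdi et al. (2025). There, non-zero subnetworks of single-channel CNNs are shown not to be exposed. A single-channel layer has $m=1$, so it has nothing to merge. With many channels and weight decay, CNNs collapse just as MLPs do.

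### 4.5 Sharpness

For homogeneous activations, $O(N^2)$ neurons suffice to attain a minimum. One might hope for a polynomial bound in our theorems as well. This is impossible, even for generic data.

**Proposition 4.7.** *Let $\sigma$ be analytic and not a polynomial, and let $\lambda,\kappa>0$. Let $N=6d$ and $m\ge2^d$. Consider the shallow network (1) with $p=d$ and $q=1$, trained with the squared error. For a non-empty open set of datasets of size $N$, the objective has a local minimum with positive definite Hessian and effective width at least $2^{N/6}$.*

The proof is in Appendix C, together with examples showing the need for the other hypotheses.

## 5 Conclusions, Limitations, and Future Work

We have shown that weight decay confines the local minima of a wide network to subnetworks whose size depends only on the amount of data. This holds for GELU, for sigmoidal activations and for generic polynomials, at any depth and for any loss. The following questions remain.

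**Size of the subnetwork.** Our bounds are far larger than the widths used in practice. By Proposition 4.7, a uniform bound must be at least exponential in $N$. We do not close the gap between $2^{\Omega(N)}$ and $2^{O(N^2)}$, and we do not estimate the effective width reached from a typical initialization.

**Other activations.** Theorem 4.3 concerns the exact GELU. It does not cover its tanh-based approximation, SiLU, softplus or gated units. Theorem 4.5 reaches the first three only after a generic perturbation.

**Other optimizers.** Theorems 4.3–4.5 apply to any method that converges to a stable critical point of (2). They say nothing about finite training times, persistent gradient noise, or adaptive methods with decoupled weight decay.

# Appendix

## A Construction of the Derivations

Let $\mathrm{Der}$ be the $\mathbb K$-vector space of derivations of $\mathbb K$. It contains $\partial=d/dt$ and is closed under commutators. We use two standard facts about fields of characteristic zero.

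- If $u\in\mathbb K$ is transcendental over a subfield containing $\mathbb R$, then some derivation vanishes on that subfield and sends $u$ to $1$.
- A derivation extends uniquely to a finite field extension, and commutes with the trace.

Call a $\mathbb K$-linear map $\omega\colon\mathrm{Der}\to\mathbb K$ *horizontal* if $\partial(\omega(D))=\omega([\partial,D])$ for all $D$. The following observation goes back to Ax (1971).

**Lemma A.1.** *If $\omega_1,\dots,\omega_n$ are horizontal, then the image of $(\omega_1,\dots,\omega_n)\colon\mathrm{Der}\to\mathbb K^n$ is spanned over $\mathbb K$ by its intersection $\mathfrak g$ with $\mathbb R^n$.*

*Proof.* The image is a $\mathbb K$-subspace that is stable under $\partial$. Take its basis in reduced echelon form. The derivative of a basis vector lies in the subspace and vanishes in all pivot positions. It is therefore zero. ∎

For an analytic function $u$, put $\omega_u(D)=e^{-u}D(e^u)-Du$. The Leibniz rule gives
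$$D'(\omega_u(D))-D(\omega_u(D'))=\omega_u([D',D]).\tag{11}$$
Since $\omega_u(\partial)=0$, the map $\omega_u$ is horizontal. If $u$ is not constant, then $u$ and $e^u$ are algebraically independent over $\mathbb R$, and so $\omega_u\ne0$.

### A.1 The Exponential

We use the following lemma (Ax, 1971; Rosenlicht, 1976, Proposition 4). Let $c_1,\dots,c_n\in\mathbb R$ be linearly independent over $\mathbb Q$, let $u_1,\dots,u_n\in\mathbb K\setminus\{0\}$, and let $v\in\mathbb K$. If $\sum_l c_l\,Du_l/u_l=Dv$ for every derivation $D$, then $v$ and all the $u_l$ are constant.

**Proposition A.2.** *Let $z_1,\dots,z_N$ be analytic functions, and let $t_0$ be a point of the interval. There is a derivation $D$ with $\omega_{z_i}(D)=\dot z_i(t_0)$ for all $i$.*

*Proof.* Apply Lemma A.1 to the $\omega_{z_i}$, and let $c\in\mathbb R^N$ be orthogonal to $\mathfrak g$. Then
$$\sum_i c_i\,\frac{D(e^{z_i})}{e^{z_i}}=D\Big(\sum_i c_iz_i\Big)\qquad\text{for all }D.$$
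Write the $c_i$ as integer combinations of real numbers that are linearly independent over $\mathbb Q$. The left-hand side then takes the form required by the lemma above, with each $u_l$ a product of integer powers of the $e^{z_i}$. Hence $\sum_i c_iz_i$ is constant, and $c$ is orthogonal to $\dot z(t_0)$. It follows that $\dot z(t_0)\in\mathfrak g$. ∎

### A.2 The Gaussian Integral

**Proposition A.3.** *Let $\zeta_1,\dots,\zeta_n$ be non-constant analytic functions with $\zeta_k\ne\pm\zeta_l$ for $k\ne l$. For each $k$ there is a derivation satisfying (8).*

*Proof.* Write $f_l=\phi(\zeta_l)$ and $g_l=\Phi(\zeta_l)$, and define
$$\alpha_l(D)=\frac{Df_l}{f_l}+\zeta_l\,D\zeta_l,\qquad \beta_l(D)=Dg_l-f_l\,D\zeta_l-g_l\,\alpha_l(D).$$
We need a derivation with $\alpha(D)=0$ and with $\beta(D)$ equal to the $k$-th standard basis vector.

*Step 1: commutators.* We have $\alpha_l=\omega_u$ for $u=-\zeta_l^2/2$. So $\alpha_l$ is horizontal, is non-zero, and satisfies (11). Fix $l$ and omit it from the notation. Using (11) and $Df=f(\alpha(D)-\zeta D\zeta)$, we compute
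$$\begin{aligned}
D'(\beta(D))-D(\beta(D'))-\beta([D',D])
&=Df\,D'\zeta-D'f\,D\zeta+Dg\,\alpha(D')-D'g\,\alpha(D)\\
&=\alpha(D')\,(Dg-fD\zeta)-\alpha(D)\,(D'g-fD'\zeta)\\
&=\alpha(D')\,\beta(D)-\alpha(D)\,\beta(D').
\end{aligned}\tag{12}$$
Since $\alpha_l(\partial)=\beta_l(\partial)=0$, each $\beta_l$ is horizontal.

Let $\mathfrak g\subseteq\mathbb R^n\times\mathbb R^n$ be the space that Lemma A.1 associates with $(\alpha,\beta)$. Apply (11) and (12) to two derivations on which $(\alpha,\beta)$ takes constant values. This gives
$$(\xi,\eta),\ (\xi',\eta')\in\mathfrak g\quad\Longrightarrow\quad(0,\ \xi\odot\eta'-\xi'\odot\eta)\in\mathfrak g,\tag{13}$$
where $\odot$ is the entrywise product. Put $\mathfrak n=\{\eta:(0,\eta)\in\mathfrak g\}$. We must show that $\mathfrak n=\mathbb R^n$. Suppose that this fails.

*Step 2: a relation involving a single Gaussian.* By (13), the subspace $\mathfrak n$ is stable under $\mathrm{diag}(\xi)$ for every $(\xi,\eta)\in\mathfrak g$. These matrices are symmetric and commute, so $\mathfrak n^\perp$ contains a common eigenvector $c\ne0$. Let $T$ be its support, and relabel so that $1\in T$. For $l\in T$, we have $\xi_l=\xi_1$ on $\mathfrak g$, and hence $\alpha_l=\alpha_1$.

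Now $\alpha_l-\alpha_1=\omega_u$ with $u=(\zeta_1^2-\zeta_l^2)/2$, so this $u$ is constant. For $l\in T$ we can therefore write
$$\zeta_l^2=\zeta_1^2+k_l,\qquad f_l=C_l\,f_1,$$
with real constants $k_l$ and $C_l$. Here $C_1=1$, and $k_l\ne0$ for $l\ne1$ by hypothesis.

Since $\alpha_1\ne0$, there is $(\xi',\eta')\in\mathfrak g$ with $\xi'_1=1$. Put $c_0=\langle c,\eta'\rangle$. Pairing (13) with $c$ gives $\langle c,\eta\rangle=c_0\,\xi_1$ for all $(\xi,\eta)\in\mathfrak g$. Thus $\sum_{l\in T}c_l\beta_l=c_0\alpha_1$. With $G=c_0+\sum_{l\in T}c_lg_l$, this reads
$$DG=f_1\sum_{l\in T}c_lC_l\,D\zeta_l+G\,\alpha_1(D).$$
Put $R=G/f_1$. Since $\zeta_l\,D\zeta_l=\zeta_1\,D\zeta_1$ for $l\in T$, we obtain
$$DR=\Big(R+\sum_{l\in T}\frac{c_lC_l}{\zeta_l}\Big)\,\zeta_1\,D\zeta_1\qquad\text{for all }D.\tag{14}$$

*Step 3: the contradiction.* By (14), every derivation that annihilates $\zeta_1$ annihilates $R$. So $R$ is algebraic over $\mathbb R(\zeta_1)$. Let $\mathbb E$ be the finite extension of $\mathbb R(\zeta_1)$ generated by $R$ and by the $\zeta_l$ with $l\in T$. For $l\ne1$, the element $\zeta_1^2+k_l$ is not a square in $\mathbb R(\zeta_1)$. Hence $1/\zeta_l$ has trace zero.

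Apply (14) to $D=\dot\zeta_1^{-1}\partial$, which restricts to $d/d\zeta_1$ on $\mathbb R(\zeta_1)$. Take the trace and divide by the degree of $\mathbb E$. We obtain a rational function $\rho$ in one variable with
$$\rho'(z)=z\,\rho(z)+c_1,\qquad c_1\ne0.$$
Comparing orders of poles shows that $\rho$ has no pole in $\mathbb C$, so it is a polynomial. Comparing degrees gives $\rho=0$. Then $c_1=0$, a contradiction. ∎

## B Proof of Theorem 4.5

We treat layers with biases. The case without biases is identical, and we take the union of the two exceptional sets.

Take $p=q=N$, and collect the data of the potential into $\theta=((x_i)_i,(\delta_i)_i,\kappa)\in\mathbb R^{2N^2+1}$. Let $\mathcal P$ be the space of polynomials of degree at most $r$. Write $U_{\pi,\theta}$ for the potential with activation $\sigma_0+\pi\circ\tau$.

Let $\mathcal E\subseteq\mathcal P$ consist of those $\pi$ for which $U_{\pi,\theta}$ has infinitely many active critical points for some $\theta$ with $\kappa\ge0$. By uniform finiteness, there is a $B$ such that each $U_{\pi,\theta}$ has either at most $B$ active critical points or infinitely many. In particular, $\mathcal E$ is tame. A tame set with empty interior is nowhere dense and null. By Lemma 4.1, it thus suffices to show that $\mathcal E$ has empty interior.

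Suppose otherwise. By definable choice, we can select a witness $\theta(\pi)$ tamely. An infinite tame set has a coordinate projection that contains an interval. Definable choice and cell decomposition then give a non-empty open set $O\subseteq\mathcal E$ on which $\theta$ is $C^1$, an open interval $I$, and a $C^1$ map $\nu$ on $O\times I$ with two properties:

- $\nu(\pi,t)$ is an active critical point of $U_{\pi,\theta(\pi)}$;
- one fixed coordinate of $\nu(\pi,t)$ equals $t$.

The value $u(\pi)=U_{\pi,\theta(\pi)}(\nu(\pi,t))$ does not depend on $t$. Fix $\pi_0\in O$, and let $\mathcal Q\subseteq\mathcal P$ be the kernel of the differential of $(\theta,u)$ at $\pi_0$. Its codimension is at most $2N^2+2$. Differentiate the definition of $u$ in a direction $Q\in\mathcal Q$. Since $\nu$ is critical, only the variation of the activation contributes. Along the arc $\nu(\pi_0,\cdot)$, we get
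$$\Lambda_t(Q):=\sum_i\varepsilon_i(t)\,Q\big(\tau(z_i(t))\big)=0\qquad\text{for all }t\in I,\ Q\in\mathcal Q.\tag{15}$$
So the functionals $\Lambda_t$ on $\mathcal P$ span a space of dimension at most $2N^2+2$.

After shrinking $I$, we may assume the following. Each $z_i$ is constant or strictly monotone. Any two of the $z_i$ are either identical or nowhere equal. Each sum in (7) is either identically zero or nowhere zero.

The arc is non-constant and active. By Lemma 4.2, there is then a non-constant $\zeta$ whose sum in (7) is nowhere zero. Put $n=2N^2+3$. Since $\zeta$ is strictly monotone, we can choose $t_1,\dots,t_n\in I$ successively so that $\zeta(t_l)\ne z_i(t_k)$ for all $i$ and all $k<l$.

Let $Q_l$ be the Lagrange polynomial that equals $1$ at $\tau(\zeta(t_l))$ and vanishes at the other points of $\{\tau(z_i(t_k)):i\le N,\ k\le l\}$. Its degree is less than $Nn\le r$. Since $\tau$ is injective,
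$$\Lambda_{t_k}(Q_l)=0\quad\text{for }k<l,\qquad\qquad\Lambda_{t_l}(Q_l)=\sum_{i\,:\,z_i=\zeta}\varepsilon_i(t_l)\ne0.$$
Hence $\Lambda_{t_1},\dots,\Lambda_{t_n}$ are linearly independent. This contradicts the bound obtained from (15).

Finally, let $\sigma_0=0$ and let $\tau$ be the identity. Then $\mathcal E$ is semi-algebraic with empty interior, so it lies in a proper algebraic subset of $\mathcal P$. For $\pi\notin\mathcal E$, the active critical points are isolated solutions of (4). This is a system of degree at most $r$ in at most $2N+1$ variables, and Milnor's bound gives $B\le(2r)^{2N+1}$. ∎

## C Explicit Examples

All our examples are shallow networks (1) with the loss $\mathcal L=\frac12\sum_i\|Y_i-y_i\|^2$. They are built by reversing Lemma 4.1. Choose $x_i$ and $\delta_i$, choose any critical points $\nu_1,\dots,\nu_m$ of $U$, and define the labels by
$$y_i=Y_i+\lambda\delta_i.\tag{16}$$
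Then $(\nu_1,\dots,\nu_m)$ is a critical point of $F$. By (5), its Hessian is positive definite if every $\nabla^2U(\nu_j)$ is.

If every $\nu_j$ is a global minimizer of $U$, we even obtain a global minimizer of $F$. Indeed, convexity of $\mathcal L$ gives
$$F(\nu_1',\dots,\nu_m')-F(\nu_1,\dots,\nu_m)\ge\lambda\sum_j\big(U(\nu'_j)-U(\nu_j)\big).$$

### C.1 Proof of Proposition 4.7

Consider the span of the functions $w\mapsto\sigma(\xi w)$ with $\xi\in\mathbb R$. On it, consider the six functionals giving the value and the first two derivatives at $w=1$ and at $w=2$. We claim that they are linearly independent.

Write $\sigma(z)=\sum_n c_nz^n$ near $0$. Expanding a linear relation in powers of $\xi$ gives $c_n\,(P_1(n)+2^nP_2(n))=0$ for all $n$. Here $P_1$ and $P_2$ are polynomials of degree at most two, and they both vanish only if the relation is trivial. Infinitely many $c_n$ are non-zero, so $P_1=P_2=0$. This proves the claim.

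There is therefore a function $\gamma(w)=\sum_{i=1}^6\mu_i\,\sigma(\xi_iw)$ with $\gamma=1$, $\gamma'=0$ and $\gamma''=-1$ at both $w=1$ and $w=2$. Let $e_1,\dots,e_d$ be the standard basis. For a small $s>0$, take the $6d$ inputs $x_{ik}=s^{-2}\xi_ie_k$, with $\delta_{ik}=s\mu_i$. In the coordinates $a=s\tilde a$, $w=s^2\tilde w$, $b=s\tilde b$, we have
$$s^{-2}U=\frac12\big(\tilde a^2+s^2\|\tilde w\|^2+\kappa\tilde b^2\big)-\tilde a\sum_{k=1}^d\sum_{i=1}^6\mu_i\,\sigma(\xi_i\tilde w_k+s\tilde b).$$
At $s=0$, the right-hand side becomes $\frac12(\tilde a^2+\kappa\tilde b^2)-\tilde a\sum_k\gamma(\tilde w_k)$. This function has $2^d$ critical points with $\tilde a=d$, $\tilde w\in\{1,2\}^d$ and $\tilde b=0$. At each of them, the Hessian is $\mathrm{diag}(1,d,\dots,d,\kappa)$.

By the implicit function theorem, these points persist for small $s$ as active critical points of $U$ with positive definite Hessian. Distribute the $m$ neurons over them, using each at least once, and define the labels by (16). We obtain a local minimum of $F$ with positive definite Hessian and $2^d$ distinct active neurons. Under a small perturbation of the dataset, the minimum persists and these neurons stay distinct and active. ∎

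### C.2 Necessity of the Hypotheses

In each example below, $N$ is fixed while the effective width equals $m$, which is arbitrary. Recall that GELU satisfies $\sigma(z)-\sigma(-z)=z$, and hence $\sigma'(z)+\sigma'(-z)=1$.

**Example C.1** (Stability). Consider a GELU layer with biases, with $p=q=2$ and $N=5$. Let the pairs $(x_i,\delta_i)$ be $\pm(e_1,e_1)$, $\pm(e_2,e_2)$ and $(0,e_1)$. For $b=0$ and $a=w$, the first two equations of (4) hold identically. The third becomes
$$\frac{w_1}{2}+\sum_{k=1}^2w_k\big(\sigma'(w_k)-\sigma'(-w_k)\big)=0.$$
The left-hand side has gradient $(1/2,0)$ at the origin, so it defines a smooth curve through the origin. Placing $m$ distinct non-zero neurons on this curve gives a critical point of $F$ with effective width $m$. By Theorem 4.3, it is unstable once $m$ is large.

**Example C.2** (Biases). Consider a GELU layer without biases, with $p=q=1$ and $N=2$. Let the pairs $(x_i,\delta_i)$ be $\pm(1,1)$. Then $U=\frac12(a-w)^2$. Any $m$ distinct non-zero points of the line $a=w$ give a global minimizer of $F$ with effective width $m$.

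**Example C.3** (Degree). Let $\sigma=\sum_{k=0}^rc_kz^k$ with $c_1\ne0$, and consider a layer without biases with $p=q=1$. Take $N=r+1$ distinct inputs. Solving a Vandermonde system, choose the $\delta_i$ so that $\sum_i\delta_ix_i^k$ equals $1/c_1$ for $k=1$ and vanishes for the other $k\le r$. Again $U=\frac12(a-w)^2$, and there are global minimizers of effective width $m$. So the degree in Theorem 4.5 must be at least $N$.

**Example C.4** (Weight decay). If $\lambda=0$, then any choice of neurons is a global minimizer for the labels $y_i=Y_i$.
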